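# A SHORT CONVERGENCE PROOF FOR THE AMENDED MURRAY–OVERTON ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Murray and Overton asserts that eight safeguarded procedures for minimizing a nondifferentiable function of one variable converge to a stationary point, with orders from 1.324… to 2.732… at a nondegenerate minimum. As printed the theorem is false, even for a convex function. We give a short proof of all its conclusions after making three small amendments to the procedures and fixing some details left open in their description. In particular we impose two conditions on the function comparison step, both satisfied by bisection. Examples show that none of the amendments can simply be dropped.

**Table of contents.** 1. Introduction. 2. Notation. 3. Univariate Minimization Methods. 4. Examples. 5. Concluding Remarks.

## 1. Introduction.

Each iteration of a descent method calls for the approximate minimization of a function $F(\alpha)$ of the steplength. In minimax, $\ell_1$ and exact penalty problems the basic cases are

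$$F_S=\sum_{i=1}^m\max(0,f_i)\qquad\text{and}\qquad F_M=\max_{1\le i\le m}f_i ,$$

with each $f_i$ continuously differentiable. Building on Gill and Murray [2], Murray and Overton [1] gave a low and a higher overhead algorithm for each case, both with and without derivatives. Their Theorem 4 describes the convergence of these eight procedures in exact arithmetic with zero tolerances.

The only proof known to us is the one in [1]. It uses seven lemmas, two of them unproved, and leaves out the higher overhead version. It quotes the orders from the literature on unsafeguarded iterations, without showing that the safeguards cease to act.

The printed statement cannot be proved, because it fails in three ways (Section 4). We prove it for the procedures described and amended in Section 3, treating all eight together and quoting no convergence theorem. Two observations keep the argument short.

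* At an iteration where the step does not grow, every interpolating polynomial has nearly the correct slope along the whole step. This excludes a nonstationary limit.
* A single accurate point switches the safeguards off permanently, and an unending run of safeguarded steps would produce such a point.

From [1] we keep the distinction between finitely and infinitely many comparison steps, the idea of Lemma 2(i), and the role of the second fit. The use of interpolation remainders and linear recurrences to find orders is classical; see Traub [3], Brent [4] and Tamir [5]. For smooth functions, Hager [6] and Ghosh and Hager [7] designed other schemes whose safeguards preserve rapid convergence. Lemaréchal and Mifflin [8] did so for convex functions.

## 2. Notation.

A *branch* is one of the $f_i$ if $F=F_M$, and a sum of the $f_i$ over a set of indices if $F=F_S$. Branches are distinguished by their indices. In both cases $F$ is the maximum of its branches.

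The branch $F^{(y)}$ is the first $f_i$ which attains the maximum at $y$, or the sum of those which are positive at $y$. Its slope at $y$ is written $F'(y)$. A discontinuity is *located* between $y$ and $y'$ if $F^{(y)}\ne F^{(y')}$.

A branch $\Phi$ is *active* at $\alpha^*$ if $\Phi(\alpha^*)=F(\alpha^*)$. Near $\alpha^*$ only active branches attain the maximum. Hence the one-sided derivatives $F'_-(\alpha^*)$ and $F'_+(\alpha^*)$ are the least and greatest of their slopes.

A *generalized stationary inflection point* is one where $F'_-$ or $F'_+$ vanishes and which is neither a local minimum nor a local maximum. As in [1], a minimum may be weak. Maxima are not defined there, and we take them to be strict.

A sequence has order at least $t$ if its errors are $O(\exp(-\gamma t^k))$ for some $\gamma>0$. This implies R-order at least $t$, the notion used in [1].

## 3. Univariate Minimization Methods.

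### 3.1 The Safeguards.

An iteration starts with an interval $[a,b]\subseteq[0,\bar b]$ and the lowest point $x$ evaluated so far. No other evaluated point lies in $(a,b)$. A new point $u$ is evaluated and the data are updated as follows.

*With derivatives.* Either $x=a$ and $F'(x)\le0$, or $x=b$ and $F'(x)>0$. If $F(u)\le F(x)$, then $u$ replaces $a$ or $b$ according as $F'(u)\le0$ or not, and $(x,w)\leftarrow(u,x)$. Otherwise $u$ replaces the end on its side of $x$, and $w\leftarrow u$.

*Without derivatives.* Here $a<x<b$, and $w$ is the second lowest point. If $F(u)\le F(x)$, then $x$ replaces the end on the side away from $u$, and $(x,w,v)\leftarrow(u,x,w)$. Otherwise $u$ replaces the end on its side of $x$; we then set $(w,v)\leftarrow(u,w)$ if $F(u)<F(w)$, and $v\leftarrow u$ if not.

A subscript $k$ denotes the iteration, and $d_k=|u_k-x_k|$. The point $u$ is the trial point $\hat u$ defined below, unless

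(i) $\hat u$ is undefined, equals $x$, or is not in $(a,b)$;

(ii) $\hat u$ is an extrapolation and the comparison point $\bar u$ lies between it and $x$; or

(iii) two steps have been taken and $|\hat u-x|>\frac12d_{k-2}$.

In these cases $u=\bar u$, and we speak of a *comparison step*. The rule for $\bar u$ is not given in [1]. We assume the following.

**(H1)** For a fixed $c>0$, the point $\bar u\in(a,b)$ is at least $c(b-a)$ away from each of $a,x,b$.

**(H2)** If ultimately all steps are comparison steps, then ultimately $d_k\le\frac12d_{k-2}$.

The midpoint of the longer of $[a,x]$ and $[x,b]$ qualifies, with $c=\frac14$, since two such steps at least halve the longer part.

### 3.2 The Trial Point.

The *near end* is the end of $[a,b]$ closer to $x$. We suppose that it is $a$; otherwise left and right are exchanged throughout.

A *fit* to a branch is its Hermite cubic interpolant at $x,w$, or, without derivatives, its quadratic interpolant at $x,w,v$. If a discontinuity is located between $x$ and $w$ (respectively $w$ and $v$), the *bracketing points* $a,b$ (respectively $a,x,b$) are used instead. The *minimum* of a fit is its strict local minimum, if it has one.

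A zero of a difference of branches is *estimated* in the low overhead version by the Newton step from $x$, or by the secant step through $x$ and $w$. The higher overhead version uses inverse interpolation at the points of the fit. An estimate which is undefined or outside $[a,b]$ is discarded. If it belongs to a discontinuity located between $a$ and $b$, it may be replaced by one from the bracketing points, in the last resort the secant estimate through $a$ and $b$. This is always done for $z_i$ and $\bar z$ below.

**The low overhead version.** For $F_S$, let $z_i$ estimate the zero of each $f_i$ which is positive at exactly one of $a,b$. Let $z_L,\bar z,z_R$ be the least, mean and greatest of these. If there are none, $z_L=b$ and $z_R=a$.

For $F_M$, let $\bar z$ estimate the zero of $F^{(a)}-F^{(b)}$ when these branches differ. Zeros of the functions $F^{(a)}-f_i$ are also estimated by Newton or secant steps from $a$. Then $z_L$ is the least of $b$, $\bar z$ and those estimates which exceed $a$, and $z_R$ is obtained symmetrically from $b$. Once the extra estimates from each end have selected the branch at the other end, they are no longer made.

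Let $s_1$ be the minimum of the fit to $F^{(x)}$. If $a\le s_1\le z_L$, then $\hat u=s_1$. Otherwise $F^{(b)}$ is fitted at the bracketing points, giving a minimum $s_2$. If $z_R\le s_2\le b$, then $\hat u=s_2$. Failing that, $\hat u=\bar z$.

**The higher overhead version.** We sweep through points $a=y_0\le y_1\le\cdots$ and branches $\Phi_0=F^{(a)},\Phi_1,\dots$, where $y_j$ estimates a zero of $\Phi_j-\Phi_{j-1}$. When the estimates run out, the next point is $b$.

For $F_S$ the estimates are the $z_i$ in increasing order, and $f_i$ is added or removed at $z_i$. For $F_M$, the point $y_{j+1}$ is the least estimate in $(y_j,b)$ for the functions $\Phi_j-f_i$. Once this has given $\Phi_1=F^{(b)}$, later iterations consider only $F^{(a)}-F^{(b)}$.

At stage $j$ let $s$ be the minimum of the fit to $\Phi_j$. If there is none, or if it lies on the uphill side of $x$, take $s=\pm\infty$ on the downhill side. If $s\le y_{j+1}$, stop with $\hat u=\max(s,y_j)$. Otherwise go to the next stage, or set $\hat u=b$ if there is none.

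### 3.3 Comments on the Algorithms.

Three details above are our reading of [1]. The first is the rule for a minimum on the uphill side. The other two concern the case without derivatives, which [1] only outlines: we work from the near end, and we always try the secant through $x$ and $w$ first. The outline sometimes prefers $a$ and $b$, but the proof in [1] assumes that the best points are ultimately used. This last choice matters only for the order 1.618….

The following are actual changes.

**(A1)** *Low overhead, $F=F_M$.* In the test on $s_2$, use $\bar z$, when defined, in place of $z_R$.

**(A2)** *Higher overhead.* If the step from $x$ to an inverse interpolation estimate is less than half as long as the Newton or secant step from $x$, use the latter.

**(A3)** *Without derivatives.* If $\hat u$ is the minimum of a fit and $|\hat u-x|<\tau=|x-w||x-v|$, lengthen the step to $\tau$ before applying the safeguards. Either direction may be taken if $\hat u=x$.

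We write $\tilde u$ for the point submitted to the safeguards, so that $\tilde u=\hat u$ except under (A3). A similar quadratic separation was used by Mifflin and Strodiot [9].

### 3.4 Convergence Results.

**Theorem.** *Assume (H1), (H2) and (A1)–(A3). For each of the eight procedures, $u_k$ converges to a local minimum or generalized stationary inflection point $\alpha^*$ of $F$, and*

$$F'_-(\alpha^*)\le0\le F'_+(\alpha^*).\tag{3.1}$$

*Suppose also that the $f_i'''$ are Lipschitz continuous on some $[a_k,b_k]$, that no evaluated point equals $\alpha^*$, and that either*

*(a) exactly one branch is active at $\alpha^*$, and $F''(\alpha^*)>0$; or*

*(b) exactly two are active, and their slopes at $\alpha^*$ are distinct and nonzero.*

*Then the order of convergence is at least as follows.*

| Procedure | Case (a) | Case (b) |
|---|---|---|
| Low overhead, derivatives | 2 | 2 |
| Low overhead, no derivatives | 1.324… | 1.618… |
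| Higher overhead, derivatives | 2 | 2.732… |
| Higher overhead, no derivatives | 1.324… | 1.839… |

Cases (a) and (b) are those of [1], expressed in terms of branches. We read the Lipschitz condition there as one on third derivatives, as in Theorem 1 of [1]. The proof uses two lemmas.

**Lemma 1.** *If there are infinitely many comparison steps, then $b-a\to0$. In any case $u_k$, $x_k$ and the near end have a common limit $\alpha^*$.*

**Proof.** If $b-a\ge\delta>0$ throughout, the comparison steps are $c\delta$ apart by (H1), so there are finitely many. When there are finitely many, (iii) gives $\sum d_k<\infty$. Since $|x_{k+1}-x_k|\le d_k$, both $x_k$ and $u_k$ then converge to one limit, as they also do if $b-a\to0$. The near end is within $d_{k-1}$ of $x_k$. ∎

From now on "active" refers to $\alpha^*$.

**Lemma 2.** *(i) If $\varphi$ is a difference of branches and $\varphi(\alpha^*)\neq0$, the estimates of its zero are ultimately bounded away from $\alpha^*$. (The extra estimates from the far end for $F_M$ are excepted.)*

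*(ii) If there are finitely many comparison steps, then ultimately only active branches are fitted.*

**Proof.** (i) Let $M$ bound $|\varphi'|$. A Newton or secant estimate $z$ satisfies $|\varphi(y)|\le M|z-y|$, where $y$ is $x$ or the near end. By (A2), any other estimate satisfies $|\varphi(x)|\le2M|z-x|$. Now apply Lemma 1.

(ii) The points $a$, $x$ and $\hat u$ tend to $\alpha^*$, so $F^{(a)}$ and $F^{(x)}$ are active. In the higher overhead version $y_j\in[a,\hat u]$ at every stage reached, so each $\Phi_j-\Phi_{j-1}$ vanishes at $\alpha^*$ by (i).

In the low overhead version, suppose $F^{(b)}\ne F^{(a)}$ is fitted. Then $\bar z\in[a,\hat u]$, and for $F_S$ also

$$a\le z_i\le a+m(\bar z-a).\tag{3.2}$$

By (i), $F^{(b)}-F^{(a)}$ vanishes at $\alpha^*$. ∎

**Proof of the Theorem.**

**(1) The limit is stationary.** Every evaluated point has $F\ge F(\alpha^*)$, because $F(x_k)$ decreases to this value. These points accumulate at $\alpha^*$, which is therefore not a strict local maximum. So the first assertion follows from (3.1).

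Suppose (3.1) fails, say $F'_+(\alpha^*)<0$; the other case is symmetric. All active branches then have negative slope, and $F$ is strictly decreasing on a neighbourhood $U$ of $\alpha^*$. Thus no evaluated point in $U$ lies to the right of $\alpha^*$. Nor can $b=\alpha^*$, for then ultimately $x=b$, which requires $F'(b)>0$. So $b$ stays outside $U$. It follows that there are finitely many comparison steps, and that ultimately $b$ is fixed and $a$ is the near end.

Since $d_k\to0$, we have $d_k\le d_{k-1}$ for infinitely many $k$. Consider only large $k$ of this kind. Put $d=d_{k-1}$ and $I=[x-d,x+d]$, so that $\hat u\in I$. We claim that every fit $p$ to a branch $\Phi$ made at this iteration satisfies

$$p'=\Phi'(\alpha^*)+o(1)<0\quad\text{on }I.\tag{3.3}$$

Let the points of the fit span a length $h$. They include $x_{k-1}$ and $u_{k-1}$, or else $a$ and $b$, so $h\ge d$. For a cubic at $x,t$,

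$$p''(x)=\frac{6\Phi[x,t]-4\Phi'(x)-2\Phi'(t)}{t-x},\qquad p'''=\frac{6\Phi'(x)+6\Phi'(t)-12\Phi[x,t]}{(t-x)^2}.$$

For a quadratic at $t_1<t_2<t_3$ we have $p''=2(\Phi[t_2,t_3]-\Phi[t_1,t_2])/h$. If $\omega$ is the modulus of continuity of $\Phi'$, the mean value theorem gives in both cases

$$|p''|\le18\,\omega(h)/h\quad\text{on }[x-h,x+h].\tag{3.4}$$

Now $p'=\Phi'$ somewhere in $I$. For a cubic this holds at $x$. For a quadratic it holds by Rolle's theorem, since $a=x-d$ and $x$ are points of the fit. Moreover $d\,\omega(h)/h\le\omega(\sqrt d)+\omega(\bar b)\sqrt d\to0$. Since $\Phi$ is active by Lemma 2, (3.3) follows.

In the higher overhead version, (3.3) gives $s>\hat u$ at the last stage. But the sweep stops only with $s\le\hat u$ or $\hat u=b$, a contradiction.

In the low overhead version, (3.3) shows that $\hat u$ is neither $s_1$ nor $s_2$. So $\hat u=\bar z$, and the second fit $p$ gave no acceptable minimum. For this fit $h=b-a$ is bounded below. By (3.3) and (3.4) there is a fixed $\delta>0$ with $p'\le-\delta$ on $[x,x+\delta]\subset[x,b)$. Also $p(x)\to F(\alpha^*)\le F(b)=p(b)$. Hence $p$ has its minimum $s_2$ in $(x+\delta,b)$. But the lower bound in the test on $s_2$ tends to $\alpha^*$, by (A1) or (3.2). So $s_2$ is accepted, again a contradiction.

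**(2) The trial point is accurate.** Assume now the remaining hypotheses, and put $e_y=|y-\alpha^*|$. By (3.1), near $\alpha^*$ the difference $F(y)-F(\alpha^*)$ lies between positive multiples of $e_y^2$ in case (a), and of $e_y$ in case (b). These bounds extend to the finitely many evaluated points farther away, since each has $F(y)\ge F(x_k)>F(\alpha^*)$ for large $k$. Thus for evaluated points

$$F(y)\le F(y')\ \Longrightarrow\ e_y=O(e_{y'}).\tag{3.5}$$

In particular $w\to\alpha^*$, because $F(w_{k+1})\le\max(F(x_k),F(u_k))$, and hence $v\to\alpha^*$.

Call case (a) without derivatives the *quadratic case*. Put $r=e_w$ in that case and $r=e_x$ otherwise. By (3.5),

$$r=O(\min(e_a,e_b)),\tag{3.6}$$

so a point with error $o(r)$ ultimately lies in $(a,b)$. We shall show that

$$e_{\tilde u}=O(E)=o(r),\qquad e_x=O(|\tilde u-x|),\tag{3.7}$$

where $E$ is given by the following table.

| | Case (a) | Case (b), low | Case (b), higher |
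|---|---|---|---|
| Derivatives | $e_xe_w^2$ | $e_x^2$ | $e_x^2e_w^2$ |
| No derivatives | $e_we_v$ | $e_xe_w$ | $e_xe_we_v$ |

We use the remainder $g[t_1,\dots,t_n,t]\prod(t-t_j)$ for interpolation of $g$ at $t_1,\dots,t_n$. Divided differences of the branches up to order four are bounded. By Newton's form, so are $p''$ and $p'''$ for every fit.

*Case (a).* The first fit is ultimately made to the active branch $\Phi$ at $x,w$ or $x,w,v$. For the cubic, Rolle's theorem shows that $p'$ interpolates $\Phi'$ at $x$, $w$ and a point between them. For the quadratic it does so at two points in the span of $x,w,v$, one of them between $x$ and $w$. Since $\Phi'(\alpha^*)=0$, the remainder formula and (3.5) give $p'(\alpha^*)=O(E)$.

By Rolle's theorem again, $p''=\Phi''$ at a point tending to $\alpha^*$. So $p''\ge\frac12F''(\alpha^*)$ on a fixed neighbourhood, and $p$ has a minimum $s$, not uphill from $x$, with $e_s=O(E)$. It lies in $(a,b)$, and by Lemma 2(i) it precedes $z_L$ or $y_1$. Thus $\hat u=s$.

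*Case (b).* By (3.1) the active branches have slopes of opposite sign, and their difference $\varphi$ has a simple zero at $\alpha^*$. Each of the four kinds of estimate $z$ is the value at $0$ of a polynomial interpolating $\varphi^{-1}$, whose third derivative is Lipschitz near $0$. The remainder formula gives $e_z=O(E)$.

This remains true when inverse interpolation uses the bracketing points. For then $x,w$ (respectively $w,v$) lie on opposite sides of $\alpha^*$, and $a,b$ lie between them or coincide with them. As $E=o(e_x)$, the estimate $z$ lies in $(a,b)$ and is not altered by (A2).

A fit to an active branch has the slope of that branch at a point tending to $\alpha^*$. So its slope has the correct sign on a fixed neighbourhood of $\alpha^*$, which therefore contains no minimum of the fit.

If $b-a\to0$, then $F^{(a)}$ and $F^{(b)}$ are the two active branches. By Lemma 2(i) no other branch enters the sweep, and both versions return $\hat u=z$. Otherwise $\hat u$ is ultimately accepted and tends to $\alpha^*$, and by Lemma 2(ii) only active branches are fitted. Being neither an end nor the minimum of a fit, $\hat u$ again equals $z$.

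This proves (3.7) outside the quadratic case. In that case $\tau=O(E)$, so $e_{\tilde u}\le CE$ for some $C$. If $e_x\ge2CE$, then $|\tilde u-x|\ge e_x/2$. If not, $e_x$ is $o(e_w)$ and $o(e_v)$, so $|\tilde u-x|\ge\tau\ge E/2\ge e_x/(4C)$.

**(3) The safeguards cease to act.** By (3.6) and (3.7), safeguard (i) is ultimately inactive. For either kind of step $e_{x_k}=O(d_k)$, by (3.7) or (H1), and so $e_{u_k}=O(d_k)$. By (3.5), $r_k=O(d_{k-1})$. One end survives each iteration, so (3.6) gives $r_k=O(b_{k+1}-a_{k+1})$.

Thus at iteration $k+1$, safeguards (ii) and (iii) pass every step shorter than a fixed multiple of $r_k$. On the other hand, (3.5) gives $r_{k+1}=O(r_k)$ and

$$|\tilde u_{k+1}-x_{k+1}|\le e_{x_{k+1}}+o(r_{k+1})=O(e_{u_k})+o(r_k).$$

Hence there is $\eta>0$ such that, for large $k$, the inequality $e_{u_k}\le\eta r_k$ forces $\tilde u_{k+1}$ to be accepted. By (3.7) the same inequality then holds at $k+1$, and so at all later iterations.

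Suppose there are infinitely many comparison steps. Then $e_{u_k}>\eta r_k$ for all large $k$, so by (3.7) all late steps are comparison steps. Whether (ii) or (iii) is responsible, we obtain, using (H2) for the latter,

$$d_k\le|\tilde u_k-x_k|\le e_{x_k}+o(r_k)<e_{x_k}+e_{u_k}.$$

So $u_k$ is on the same side of $\alpha^*$ as $x_k$ for all large $k$. The end on the other side then never moves, contrary to Lemma 1.

**(4) The orders.** Ultimately $u_k=\tilde u_k$. Outside the quadratic case, (3.5) and (3.7) make each new point the lowest. So $x,w,v$ are $u_{k-1},u_{k-2},u_{k-3}$, and we put $\varepsilon_k=e_{u_k}$.

In the quadratic case put $\varepsilon_k=e_{w_k}$. Here $u_k$ is lower than $w_k$, so $v_{k+1}=w_k$ and $e_{u_k}=O(\varepsilon_k\varepsilon_{k-1})$. As $w$ is the second lowest point, (3.5) gives

$$\varepsilon_{k+1}=O(e_{u_k}+e_{u_{k-1}})=O(\varepsilon_{k-1}\varepsilon_{k-2}).$$

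In all cases, therefore, $\varepsilon_k\le C\varepsilon_{k-1}^{n_1}\varepsilon_{k-2}^{n_2}\varepsilon_{k-3}^{n_3}$ with $C\ge1$. Reading along the rows of the table for $E$, the exponents are

$$(1,2,0),\ (2,0,0),\ (2,2,0);\qquad(0,1,1),\ (1,1,0),\ (1,1,1).$$

Since $\sum n_j\ge2$, the ultimately positive numbers $\lambda_k=-\log(C\varepsilon_k)$ satisfy $\lambda_k\ge\sum n_j\lambda_{k-j}$. By induction $\lambda_k\ge\gamma t^k$ for some $\gamma>0$, where $t>1$ solves $\sum n_jt^{-j}=1$. The six roots are $2,\ 2,\ 2.732\ldots$ and $1.324\ldots,\ 1.618\ldots,\ 1.839\ldots$. ∎

## 4. Examples.

Each example omits one amendment, and the other two play no part in it. We have translated the origin for convenience. The first two examples use derivatives and start from $x=a=-\epsilon$ and $w=b$, with $\epsilon>0$ small and the move from $a$ to $b$ counted as the initial step.

**Example 1 (without (A1)).** Let $b=2$ and let $F_M$ be the convex function given by

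$$f_1=2\alpha^2-4\alpha,\qquad f_2=\alpha^2-\alpha,\qquad f_3=-1.$$

The Newton estimates from $b$ for $f_2-f_1$ and $f_2-f_3$ are $4$ and $1$. So $z_R=1$, and since this selects $f_3$ the extra estimates are never dropped. Also

$$z_L\le\bar z=-a^2/(3-2a)\in(a,0).$$

The fits are exact, and $s_1=1$ and $s_2=\frac12$ are both refused. Thus $\hat u=\bar z$. The steps are $O(\epsilon)$ and shrink by a factor $O(\epsilon)$ each time, so no safeguard acts. The low overhead procedure converges to $0$, where $F'_-=-4$ and $F'_+=-1$.

**Example 2 (without (A2)).** Inverse interpolation can have attracting fixed points which are not zeros, as is known for Schröder's iterations (Vrscay and Gilbert [10]). Let $b=1$ and $g(t)=t-t^2+t^4/12$. Take a smooth $\varphi$ with $\varphi=g^{-1}-1$ near $0$ and $\varphi(1)=1$.

The estimate from $a$ and $b$ is a nonconstant affine function of $1/\varphi'(1)$. Choose $\varphi'(1)$, which will be near $\frac13$, to make it $-\epsilon/2$. With $f=1-\alpha/2$, put

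$$F=\max(f,f+\varphi)=\max(0,f)+\max(0,\varphi)\quad\text{on }[a,b].$$

Near $0$ the fit to $f$ gives $s=+\infty$, while the fit to $f+\varphi$ has positive slope at $x$. So the higher overhead version returns the estimate $z$ for $\varphi$. For $x=g(t_1)$ and $w=g(t_2)$ the remainder formula gives

$$z=\tfrac1{12}\left[1-(1-t_1)^2(1-t_2)^2\right]=\tfrac16(x+w)+O(w^2).$$

If $x/w\in[0.45,0.55]$, then $z/x$ lies in the same interval. Hence the steps are $O(\epsilon)$, $d_k\le0.37\,d_{k-2}$, and no safeguard acts. The limit is $0$, where $F$ is smooth and $F'=-\frac12$.

**Example 3 (without (A3)).** Take $m=1$ and use no derivatives. We construct functions $G_j$, beginning with $G_0=1+\alpha^2$. Suppose $G_j$ is smooth and positive, has $G_j''>1$, and is quadratic near its minimum $\mu_j$.

Part (1) of the proof does not need (A3), so the run on $G_j$ converges to $\mu_j$. Ultimately the fit is exact and $\hat u=\mu_j$, a point which can be accepted at most once. So all late steps are comparison steps. Each retains at least the fraction $c$ of the interval, whence $d_k\ge c^{2k}$ for some $k=N_j>N_{j-1}$.

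Let $G_{j+1}=G_j+\epsilon_j\chi_j(\alpha)(\alpha-\mu_j)$. Here $\chi_j$ is smooth with compact support, equals $1$ near $\mu_j$, and vanishes at all other points evaluated up to iteration $N_j$. For small $\epsilon_j>0$ this preserves the stated properties and the run up to $N_j$, and the new minimum is none of those points.

Let the $\epsilon_j$ decrease so fast that the $G_j$ converge with all derivatives, and that later shifts of the minimum never close these gaps. The limit $F$ satisfies (a), and its minimum is never evaluated. Yet $d_k\ge c^{2k}$ infinitely often. Since $d_k=O(e_{u_k}+e_{u_{k-1}})$, no order greater than one is attained.

## 5. Concluding Remarks.

The proof also shows what remains true of the procedures of Sections 3.1 and 3.2 without amendment, under (H1) and (H2).

* All eight converge, since Lemma 1 uses no amendment.
* For the low overhead version with $F=F_S$, every conclusion holds except the order 1.324….
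* For the low overhead version with $F=F_M$, the same is true whenever the limit satisfies (3.1).
* In these two cases the order 1.324… also holds for any run with finitely many comparison steps, because (A3) is needed only to establish part (3).

We have not checked (H1) and (H2) for the particular comparison rule of [2]. The examples concern zero tolerances, and do not show that the implemented algorithms fail.

## References.

[1] Murray, W. and Overton, M.L., Steplength algorithms for minimizing a class of nondifferentiable functions, Report STAN-CS-78-679, Stanford University (1978); also Computing 23 (1979) 309–331. Our statements refer to the report.

[2] Gill, P.E. and Murray, W., Safeguarded steplength algorithms for optimization using descent methods, National Physical Laboratory Report NAC 37 (1974).

[3] Traub, J.F., Iterative methods for the solution of equations, Prentice-Hall (1964).

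[4] Brent, R.P., Algorithms for minimization without derivatives, Prentice-Hall (1973).

[5] Tamir, A., Rates of convergence of a one-dimensional search based on interpolating polynomials, JOTA 27 (1979) 187–203.

[6] Hager, W.W., A derivative-based bracketing scheme for univariate minimization and the conjugate gradient method, Comput. Math. Appl. 18 (1989) 779–795.

[7] Ghosh, N. and Hager, W.W., A derivative-free bracketing scheme for univariate minimization, Comput. Math. Appl. 20 (1990) 23–34.

[8] Lemaréchal, C. and Mifflin, R., Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions, Math. Programming 24 (1982) 241–256.

[9] Mifflin, R. and Strodiot, J.-J., A bracketing technique to ensure desirable convergence in univariate minimization, Math. Programming 43 (1989) 117–130.

[10] Vrscay, E.R. and Gilbert, W.J., Extraneous fixed points, basin boundaries and chaotic dynamics for Schröder and König rational iteration functions, Numer. Math. 52 (1988) 1–16.
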